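# The Exact Convergence Constant of Federated Learning with Partial Client Participation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In *federated learning* (FL), the server reaches only $M$ clients in each of $T$ rounds. Wang *et al.* state an $\mathcal O(T^{-2/3})$ rate for their algorithm FedMoS, with or without the Polyak–Łojasiewicz (PL) condition. Later upper and lower bounds match at best up to a multiplicative constant. We determine that constant. For $L$-smooth losses with dissimilarity $\varsigma$ and initial gap $\Delta$, the minimax expected squared gradient norm is $(3+o(1))\,(L\Delta\varsigma/2MT)^{2/3}$. A server momentum attains this value with stateless clients and arbitrary aggregation weights. No protocol has a smaller constant, even if it selects clients adaptively and they upload their entire loss functions. Under the $\zeta$-PL condition, the minimax excess loss is $(1+o(1))\,\varsigma^2/(2\zeta MT)$.**

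## I. Introduction

Cross-device FL trains a model on more clients than the server can contact. The useful guarantees therefore depend on neither the population size nor the model dimension. FedMoS [1] combines momentum with unbiased client selection, and its main theorem states such a guarantee of order $T^{-2/3}$.

Recursive variance reduction attains this order [3]–[7], and oracle lower bounds show that the exponent cannot be raised [2], [7]. These results do not say how many rounds are needed. They leave open whether more local work, more memory or a better selection rule could save a large constant factor.

An exact answer faces three obstacles. First, standard momentum analyses lose constants when they separate sampling noise from drift. Second, a method may trade accuracy for speed, so a hard instance must charge the right price at *every* speed. Third, the instance must check the accuracy of an estimate without revealing how to improve it. We overcome all three, with the following contributions.

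- We prove a finite-time bound with leading term $3(L\Delta\varsigma/2MT)^{2/3}$, under the assumptions of [1] and for the same average over iterates (Theorem 1).
- We prove that *every* protocol incurs this term, constant included (Theorem 2). This is the main result. To our knowledge, the exact constant was not known even for first-order methods.
- We replace the $T^{-2/3}$ rate of [1] under the PL condition by a last-iterate $1/T$ rate, again with the exact constant (Theorem 3).

## II. Preliminary and System Overview

### A. Federated Learning

There are $N$ clients with weights $p_i\ge0$ summing to one. Client $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$, the average of its sample losses. The objective is $f=\sum_ip_if_i$, with infimum $f^*$.

A *protocol* starts from a given $x^0$, contacts at most $M$ clients in each of $T$ rounds, and outputs $\hat x$. It may be randomized and adaptive. Computation, memory and message length are unrestricted, so a contact may reveal all of $f_i$.

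### B. Client Selection

Our algorithm accepts any selection rule of the form considered in [1]. In each round, clients $l_1,\dots,l_M$ are drawn independently, with $\Pr(l_m=i)=p_{i,m}$ and $\sum_mp_{i,m}=Mp_i$. If $\sum_ip_iv_i=0$, then $\frac1M\sum_mv_{l_m}$ has mean zero, and independence gives

$$\mathbb E\Big\|\frac1M\sum_mv_{l_m}\Big\|^2\le\frac1M\sum_ip_i\|v_i\|^2.\tag{1}$$

## III. Server Momentum with the Optimal Constant

### A. Algorithm Design

We place the recursive momentum of [4], [5] on the server, and start it with the averaging weights of [8].

**Algorithm 1** (memory $K$, stepsizes $\eta_t$). For $t=0,\dots,T-1$:

1. Set $a_t=\max\{1/K,1/(t+1)\}$. Select $M$ clients and send them $x^t$ and $x^{t-1}$.
2. Client $i$ returns $\nabla f_i(x^t)-(1-a_t)\nabla f_i(x^{t-1})$.
3. Let $u^t$ be the average reply plus $(1-a_t)u^{t-1}$. Set $x^{t+1}=x^t-\eta_tu^t$.

Since $a_0=1$, the values $x^{-1}$ and $u^{-1}$ are never used.

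### B. Model Assumptions

We use the assumptions of [1], reading its dissimilarity bound as a bound on the squared norm.

**Assumption 1.** Every sample loss has an $L$-Lipschitz gradient.

**Assumption 2.** Within each client, sample gradients have variance at most $\sigma^2$.

**Assumption 3.** $\|\nabla f_i(x)-\nabla f(x)\|^2\le\varsigma^2$ for all $i$ and $x$.

**Assumption 4.** $\|\nabla f(x)\|^2\ge2\zeta(f(x)-f^*)$ for all $x$, where $0<\zeta\le L$.

Throughout, $f(x^0)-f^*\le\Delta$ and $L,\Delta,\varsigma>0$. Define the minimax risk

$$\mathcal R(M,T)=\inf_{\text{protocols}}\ \sup\ \mathbb E\|\nabla f(\hat x)\|^2,$$

where the supremum is over all $d$, $N$, weights and losses satisfying Assumptions 1–3 and the gap bound.

### C. Convergence Rate

*1) Main Results:*

**Theorem 1.** *Let $K_*=\big(\varsigma^2T/(\sqrt{2M}L\Delta)\big)^{2/3}$, $K=\lceil K_*+\frac12\rceil$ and $\eta_t=\eta=1/\big(L(1+\sqrt{K/(2M)})\big)$. Under Assumptions 1 and 3, Algorithm 1 satisfies*

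$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le3\Big(\frac{L\Delta\varsigma}{2MT}\Big)^{2/3}+\frac{4L\Delta}T+\frac{\varsigma^2(2+\ln T)}{MT}.\tag{2}$$

**Theorem 2.** *Fix $L,\Delta,\varsigma$. As $MT\to\infty$, we have $\mathcal R(M,T)\ge(3-o(1))(L\Delta\varsigma/2MT)^{2/3}$. Hence, if $T\to\infty$ and $M=o(\sqrt T)$,*

$$\mathcal R(M,T)=(3+o(1))\Big(\frac{L\Delta\varsigma}{2MT}\Big)^{2/3}.\tag{3}$$

These results compare with earlier work as follows.

- Reaching $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ takes $(\frac{3\sqrt3}2+o(1))L\Delta\varsigma/\varepsilon^3$ client contacts. The bounds in [2]–[7] identify only the order.
- The lower bounds in [2], [7] restrict access to gradient oracles. Theorem 2 has no such restriction, so neither local training nor adaptive selection can improve the worst-case constant.
- Theorem 2 is asymptotic. Its instances have polynomially many clients and exponentially large dimension, so it does not exclude better bounds that depend on $N$ or $d$.

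*Remark:* We do not use the analysis of [1], and the change of algorithm is needed. Take equally weighted losses $\frac12(x\pm\varsigma)^2$, i.i.d. selection, server momentum $\beta=0$ and $x^0\neq0$. FedMoS then reduces to $x^{t+1}=(1-\gamma)x^t+\gamma\bar b^t$, with a fixed $\gamma\in(0,1)$ and centered noise $\bar b^t$ of variance $\varsigma^2/M$. Thus

$$\mathbb E(x^t)^2=(1-\gamma)^{2t}(x^0)^2+\frac{\gamma\varsigma^2}{M(2-\gamma)}\big(1-(1-\gamma)^{2t}\big),$$

whose average over $t<T$ is $\Omega(T^{-1/2})$ for every $\gamma$.

*2) Extensions:* The proof of Theorem 1 uses Assumption 3 only in weighted mean square. Treating each (client, mini-batch) pair as a client therefore gives (2) for mini-batches of size $B$, with $\varsigma^2+\sigma^2/B$ in place of $\varsigma^2$. The PL case is as follows.

**Theorem 3.** *Fix $L,\Delta,\varsigma,\zeta,M$. Under Assumptions 1–4, Algorithm 1 with $K=\infty$ and $\eta_t=(t+1)^{-2/3}/(2L)$ satisfies*

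$$\mathbb Ef(x^T)-f^*\le(1+o(1))\frac{\varsigma^2}{2\zeta MT}$$

*uniformly over instances. No protocol achieves a smaller constant.*

### D. Proofs of Theorems 1 and 3

Put $\xi_i=\nabla f_i-\nabla f$ and

$$\mathcal E_t=\mathbb E\|u^t-\nabla f(x^t)\|^2,\qquad U_t=\mathbb E\|u^t\|^2,\qquad V_t=\mathbb E\sum_ip_i\|\xi_i(x^t)\|^2\le\varsigma^2.$$

Smoothness gives the standard descent inequality

$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\frac{\eta_t}2\big[\mathbb E\|\nabla f(x^t)\|^2+(1-L\eta_t)U_t-\mathcal E_t\big].\tag{4}$$

**Lemma 1.** *We have $\mathcal E_0\le V_0/M$ and, for $t\ge1$,*

$$\mathcal E_t\le(1-a_t)^2\mathcal E_{t-1}+\frac{(1-a_t)L^2\eta_{t-1}^2U_{t-1}+a_tV_t-a_t(1-a_t)V_{t-1}}M.$$

*Proof.* The new error is $(1-a_t)$ times the old error plus the sampled average of $\xi_i(x^t)-(1-a_t)\xi_i(x^{t-1})$. Apply (1) and the identity

$$\|v-(1-a)v'\|^2=(1-a)\|v-v'\|^2+a\|v\|^2-a(1-a)\|v'\|^2.$$

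Finally, $\sum_ip_i\|\xi_i(x)-\xi_i(x')\|^2\le L^2\|x-x'\|^2$, because a variance is at most the second moment. ∎

*Proof of Theorem 1.* Let $a=1/K$. Define $Y_t=\big(\mathcal E_t-\frac{V_t}{M(t+1)}\big)_+$ for $t<K$, and $Y_t=\mathcal E_t$ otherwise. Then $Y_0=0$, and Lemma 1 gives

$$Y_t\le(1-a)^2Y_{t-1}+\big[(1-a)L^2\eta^2U_{t-1}+c_t\big]/M.$$

Here $c_t=0$ for $t<K$, because the $V$ terms cancel. Also $c_K=aV_K$, and $c_t=aV_t-a(1-a)V_{t-1}$ for $t>K$. Telescoping gives $\sum_{t<T}c_t\le(a+a^2T)\varsigma^2$. Summing the recursion, we obtain

$$\sum_{t<T}\mathcal E_t\le\frac{KL^2\eta^2}{2M}\sum_{t<T}U_t+\frac{\varsigma^2}M\Big(\frac T{2K-1}+2+\ln T\Big).$$

Our stepsize satisfies $L\eta+KL^2\eta^2/(2M)\le1$. By (4), the left side of (2) is at most

$$\frac{2L\Delta}T\Big(1+\sqrt{\frac K{2M}}\Big)+\frac{\varsigma^2}{M(2K-1)}+\frac{\varsigma^2(2+\ln T)}{MT}.$$

Substituting $K_*+\frac12\le K\le K_*+\frac32$ proves (2). ∎

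*Proof of Theorem 3.* Let $\delta_t=\mathbb Ef(x^t)-f^*$, and let $C$ depend only on the fixed parameters. By (4) and Lemma 1,

$$\delta_{t+1}\le(1-\zeta\eta_t)\delta_t+\frac{\eta_t}2\mathcal E_t-\frac{\eta_t}4U_t,\qquad(t+1)\mathcal E_t\le\frac{\varsigma^2}M+\frac{L^2}{t+1}\sum_{s<t}(s+2)^2\eta_s^2U_s.$$

We use Chung's lemma [19]: if $\delta_{t+1}\le(1-ct^{-2/3})\delta_t+c't^{-5/3}$ for large $t$, then $\limsup t\delta_t\le c'/c$. We apply it to majorizing sequences, which do not depend on the instance.

With $B_t=1+\max_{s<t}(s+1)\mathcal E_s$, it gives $\delta_s\le CB_t/(s+1)$ for $s\le t$. Multiply the first inequality at time $s$ by $(s+2)^2\eta_s$ and sum by parts. This bounds the sum in the second inequality by $CB_tt^{2/3}$. Hence $(t+1)\mathcal E_t\le\varsigma^2/M+CB_tt^{-1/3}$, so $B_t$ is bounded. A second use of Chung's lemma proves the upper bound.

For the lower bound, take $x^0=0$ and $f_i(x)=\frac\zeta2x^2-\frac{\varsigma}{1+2\delta}b_ix$. The $b_i$ are i.i.d. signs whose mean $\theta$ has a smooth prior on $[-\delta,\delta]$. For small $\delta$, the assumptions hold with probability tending to one as $N\to\infty$, and the excess loss tends to $(\zeta x-\frac{\varsigma\theta}{1+2\delta})^2/(2\zeta)$. By the van Trees inequality [20], estimating $\theta$ from $MT$ signs has mean squared error at least $1/(MT/(1-\delta^2)+C_\delta)$. Let $T\to\infty$ and then $\delta\to0$. ∎

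## IV. Hard Instance Design

Notation in Sections IV and V is independent of Section III. We scale the target gradient norm to 1.

The instance encodes a tree. To advance along it, a protocol must write down estimates of hidden vectors. With squared error $v$, it descends at slope $\sqrt{1-v}$, so the squared gradient norm stays at $v+(1-v)=1$. Clients whose data shaped an estimate hold no data further down that branch. The cost per unit of descent is then proportional to $1/(v\sqrt{1-v})$, whose minimum is $3\sqrt3/2$.

### A. Parameters

Fix $\Gamma>0$ and let $\nu\to\infty$. All asymptotic bounds are uniform and depend only on $\Gamma$. Set

$$h=(\ln\nu)^{-1/3},\quad\vartheta=e^{2/h},\quad\lambda=\nu^{1/20},\quad J=\lfloor\Gamma\nu/\lambda\rfloor,\quad H=\nu^{-2},\quad N=\lceil\nu^{15}\rceil,\quad D=2N.$$

Weights are uniform. Let $\tau_0=\lceil\log_2\log_2\nu\rceil$ and $A=\tau_0+\lceil h^{-2}\rceil$. Both $\vartheta$ and $C^A$ are $\nu^{o(1)}$, for any constant $C$.

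Define a kernel by

$$k_{\tau_0+j-1}=2h^{3/2}je^{-jh}\quad(1\le j\le A-\tau_0+1),\qquad k_\tau=k_{\tau_0}2^{1-2^{\tau_0-\tau}}\quad(0\le\tau<\tau_0),$$

and $k_\tau=0$ for $\tau>A$. Rescale it so that $\sum_\tau k_\tau^2=1$.

**Lemma 2.** *We have $k_0\le1/\nu$ and $k_\tau^2\ge1/\vartheta$ for $\tau_0\le\tau\le A$. Moreover,*

$$\sum_{\tau=\tau_0}^A\frac{k_\tau^2}{\tau+1}=(1+o(1))h,\qquad\sum_{\tau=0}^A\frac{(k_{\tau+1}^2-k_\tau^2)^2}{4k_\tau^2}=(1+o(1))h^2.\tag{5}$$

*Proof.* For $k(t)=2te^{-t}$, the integrals of $k^2$, $k^2/t$ and $(k')^2$ over $(0,\infty)$ all equal one. Since $\tau_0h\to0$, Riemann sums show that the rescaling factor tends to one and give the main terms of (5). In the second sum, each $\tau<\tau_0$ adds at most $k_{\tau_0}^2=O(h^3)$, and $\tau=A$ adds $o(h^2)$. The pointwise bounds follow from the definition. ∎

### B. A Smooth Quantizer

Let $\rho(x)=x/\sqrt{1+\|x\|^2}$ and $\epsilon=\vartheta^{-10}$. Let $Q\in[D^2,2D^2)$ be a power of two. Fix $\phi_1,\dots,\phi_Q\in\mathbb R^D$ such that every unit vector $y$ satisfies

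$$1-\epsilon\le\frac1Q\sum_l|\langle\phi_l,y\rangle|\le1,\qquad\frac1Q\sum_l\langle\phi_l,y\rangle^2\le2.\tag{6}$$

Suitably scaled Gaussian vectors do this, by concentration and a net [18]. A sign pattern $s\in\{\pm1\}^Q$ encodes the vector $\omega(s)=\frac1Q\sum_ls_l\phi_l$, of norm at most one.

For each dyadic block $B\subseteq\{1,\dots,Q\}$, take a variable $x_B\in\mathbb R^{\{\pm1\}^B}$ and put $o_B=\rho(x_B)$. Give $x=(x_B)$ the Euclidean norm $\|x\|^2=\sum_B\frac{|B|}Q\|x_B\|^2$. For $\|y\|\le1$, let $\gamma_l=\sin(\sqrt\epsilon\langle\phi_l,y\rangle)$ and $\gamma[s]=|B|^{-1}\sum_{l\in B}s_l\gamma_l$. Define

$$\Phi(y,x)=\frac{\|x\|^2}2-\sum_B\frac{|B|}Q\Big[\frac12\sum_s(10+\gamma[s])\,o_B(s)^2+\epsilon\langle\mathbf 1+o_{B'}\otimes o_{B''},o_B\rangle\Big].$$

Here $\mathbf 1$ is the positive unit vector with equal entries, and $B',B''$ are the halves of $B$. The tensor is omitted for singletons. The *output* $o$ is $o_B$ for the full block.

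**Lemma 3.** *Let $x\ge0$ and $\frac12\le\|y\|\le1$. Suppose $\|\nabla_x(\Phi-\langle p,o\rangle)\|^2\le\epsilon^5$ for a fixed $p\ge0$ with $\|p\|\le\epsilon$. Then the patterns with $\langle\omega(s),y/\|y\|\rangle\ge1-\vartheta^{-4}$ satisfy $\sum o(s)^2\ge\frac14$.*

*Proof.* With $q=\sqrt{1+\|x_B\|^2}$, the block $G_B$ of the gradient satisfies

$$qG_B=(q^2+\langle o_B,F_B\rangle)o_B-F_B,\qquad F_B(s)=(10+\gamma[s])o_B(s)+p_B(s).$$

Here $p_B\ge\epsilon(\mathbf 1+o_{B'}\otimes o_{B''})$ and $\|p_B\|\le4\epsilon$, including the contribution of the parent block or of $p$. Call $B$ *good* if $\|G_B\|\le\epsilon^2$. On each level, at most a fraction $\epsilon$ of the blocks are not good.

Let $B$ be good. Since $\|x_B\|\le\|G_B\|+\|F_B\|$, we have $q\le13$. If $\|x_B\|<1$, then $q^2+\langle o_B,F_B\rangle<8$, so $-qG_B\ge\epsilon\mathbf 1$, a contradiction. Hence $\|o_B\|^2\ge\frac12$.

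Let $\bar\gamma_B$ be the mean of $\gamma[s]$ under the law proportional to $o_B(s)^2$, or zero if $o_B=0$. The component of $-qG_B$ orthogonal to $o_B$ has entries

$$\big(\gamma[s]-\bar\gamma_B-\langle o_B,p_B\rangle/\|o_B\|^2\big)o_B(s)+p_B(s).$$

So the restriction of $p_B$ to $\{s:\gamma[s]\ge\bar\gamma_B+6\epsilon\}$ has norm at most $13\epsilon^2$. For a good singleton this set is empty, whence $\bar\gamma_B\ge|\gamma_l|-6\epsilon$. If $B,B',B''$ are all good, the set has probability $O(\epsilon^2)$ under the product of the two child laws, whence $\bar\gamma_B\ge\frac12(\bar\gamma_{B'}+\bar\gamma_{B''})-7\epsilon$.

Every other block loses at most 2, so the level average of $\bar\gamma_B$ drops by at most $13\epsilon$ per level. The full block therefore has $\bar\gamma_B\ge\frac1Q\sum_l|\gamma_l|-O(\epsilon\ln Q)$. By (6) and $|\sin t-t|\le t^2$, the nonnegative quantity $1-\langle\omega(s),y/\|y\|\rangle$ has mean $O(\sqrt\epsilon\ln Q)=o(\vartheta^{-4})$. Apply Markov's inequality. ∎

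### C. The Tree and the Client Data

Each node $b$ has a depth $|b|$, an *episode* in $\{0,\dots,J\}$ and a *credit* $E_b$. Nodes with $0<E_u<\lambda$ are *data nodes*. If the data node $u$ equals $b$ or is an ancestor of $b$ in the same episode, put $k_{b,u}=k_{|b|-|u|}$. Otherwise put $k_{b,u}=0$. The *window* $\mathcal W(b)$ consists of those $u$ with $k_{b,u}>0$ and $|b|-|u|\ge\tau_0$.

The tree is generated by three rules.

- The root forms episode 0, has credit 0, and is *terminal*. Any other node is terminal if $E_b\ge\lambda$ and all $k_{b,u}$ vanish, and is *running* otherwise.
- A terminal node of episode $j<J$ has one child, with credit 0, in episode $j+1$. Terminal nodes of episode $J$ are called *final*.
- The children of a running node $b$ are the lists of *entries* $(s_u,\ell_u)_{u\in\mathcal W(b)}$, with $s_u\in\{\pm1\}^Q$ and $\ell_u\in H\mathbb Z\cap[0,1]$, whose *cost*
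$$v=\sum_{u\in\mathcal W(b)}k_{b,u}^2\cdot2\vartheta^2(1-\ell_u)$$
is at most $1-h$. Such a child stays in the episode and has credit $E_b+h\sqrt{1-v}$.

Credits are at most $\lambda+(A+2)h$. A path has $O(\nu h^{-3/2})$ nodes and fewer than $\nu^2$ entries.

Independently for each data node $u$, draw a uniformly random orthonormal system $\theta_u,\xi_{1,u},\dots,\xi_{N,u}$ in $\mathbb R^D$. Put $g_{i,u}=\vartheta\theta_u+\nu\xi_{i,u}$. Taking maxima over all entries on the path to $b$, with the empty maximum equal to zero, define

$$\operatorname{dev}(b)=\max|\langle\omega(s_u),\theta_u\rangle-\ell_u|,\qquad\operatorname{dev}_i(b)=\max|\langle\omega(s_u),g_{i,u}\rangle/\vartheta-\ell_u|.$$

Client $i$ is *active* at $b$ if $\operatorname{dev}_i(b)\le3H$. It *votes* for $b$ if $\operatorname{dev}_i(b)\le H+2|b|H^2$. Write $\alpha_i(b)$ and $\beta_i(b)$ for these two indicators, and $\beta_b$ for the average vote. By induction along a path, both indicators are determined by the vectors $g_{i,u}$ with $\alpha_i(u)=1$.

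Call $b$ *valid* if $\operatorname{dev}(b)\le H+(2|b|+1)H^2$, and *strongly valid* if $\operatorname{dev}(b)\le H+(2|b|-1)H^2$. By Bessel's inequality, each entry has at most $\nu^{10}$ clients with $\nu|\langle\omega(s_u),\xi_{i,u}\rangle|>H^2$. The following facts therefore hold for every realization.

- **(V1)** Invalid nodes have $\beta_b\le\nu^{-3}$. Strongly valid nodes have $\beta_b\ge1-\nu^{-3}$.
- **(V2)** At every ancestor of a valid node, a fraction at least $1-\nu^{-3}$ of the clients are active.
- **(V3)** A child of a valid node is strongly valid if its new entries satisfy $|\langle\omega(s_u),\theta_u\rangle-\ell_u|\le H$.

### D. The Client Losses

Each data node has variables $y_u\in\mathbb R^D$ and $z_u\in\mathbb R$, and a quantizer variable $x_u$. Each episode $j\ge1$ has a vector $w^j$ indexed by its nodes. Put $W^j=\rho(w^j)$ and $W_{\rm root}=1$. We call $W_b^2$ the *mass* of $b$.

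Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 below 1 and 0 above 2. Define amplitudes by $(a_b)_{b\text{ running}}=\rho((W_b)_{b\text{ running}})$, and by $a_b=\chi(h\|w^{j+1}\|^2)W_b$ for terminal $b$ in episode $j<J$. Put

$$Z_u^2=\sum_bk_{b,u}^2W_b^2,\qquad m_u^2=\sum_bk_{b,u}^2a_b^2,\qquad Z_u,m_u\ge0.$$

Let $o_u$ be the quantizer output at $x_u/m_u$. For a child $c$ of $b$, set $\bar o_c=\prod_{u\in\mathcal W(b)}o_u(s_u)$ and $S_c=\lambda^{-2}a_b\bar o_c$. We need three more functions.

*The seed* is $\psi(S,W)=S^2W/\sqrt{S^2+W^2}$. It is 2-homogeneous and smooth off the origin, so its gradient is Lipschitz. For $S,W\ge0$,

$$0\le\partial_1\psi\le2S,\qquad0\le\partial_2\psi\le S,\qquad W+\partial_2\psi\ge S/3.\tag{7}$$

*The tie* is $\varphi(z,Z)=(z-Z)^2$ for $|z|\le2Z$, and $(z-|z|/4-Z^2/|z|)^2$ otherwise. Differentiating each piece shows that its gradient is Lipschitz and that

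$$|\partial_Z\varphi|\le\min\{|\partial_z\varphi|,6Z\},\qquad|\partial_z\varphi|\ge\tfrac34|z-Z|.\tag{8}$$

*The data term* uses the Huber function $\operatorname{hub}$, whose gradient is the projection $\Pi$ onto the unit ball. With $\nu'=\sqrt{\nu^2+\vartheta^2}$ and $\tilde y=\lambda\rho(y/\lambda)$, let

$$t_{i,u}=\alpha_i(u)\langle\tilde y_u,g_{i,u}\rangle/\nu',\qquad\mathcal H_i=\tfrac{\nu'}2\big[\operatorname{hub}(z+t_i)-\operatorname{hub}(z-t_i)\big].$$

Now define, extending by continuity where $m_u=0$,

$$\begin{aligned}F_i={}&\frac\lambda2\|y\|^2-\mathcal H_i+\lambda\sum_u\varphi(z_u,Z_u)+\lambda^{-3}\sum_um_u^2\,\Phi\Big(\rho\Big(\frac{\lambda y_u}{m_u}\Big),\frac{x_u}{m_u}\Big)\\&+h^4\lambda\sum_j\|w^j\|^2-\sum_{c\ne\rm root}\beta_i(c)\big[(E_c+h\lambda)W_c^2+\psi(S_c,W_c)\big].\end{aligned}$$

The model vector is $(y,z,X)$, where $X=\lambda^{-4}(w,x)$, and the initial model is zero. Client $i$ holds the single loss

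$$\tilde F_i=F_i+\tfrac12\lambda^{11}\|X_-\|^2,$$

where $X_\pm$ are the positive and negative parts of $X$. Dropping the index $i$ denotes the average over clients.

**Lemma 4.** *Each $\tilde F_i$ is $(1+o(1))\nu$-smooth. Moreover, $\|\nabla\tilde F_i-\nabla\tilde F\|\le(1+o(1))\nu$ everywhere, and $\tilde F(0)-\inf\tilde F\le(1+o(1))\Gamma\nu$.*

*Proof. The data term.* Write $\Pi_\pm=\Pi(z\pm t_i)$. The gradient of $\mathcal H_i$ in $(z,t_i)$ is $\frac{\nu'}2(\Pi_+-\Pi_-,\Pi_++\Pi_-)$. By the parallelogram law, it has norm at most $\nu'$ and is $\nu'$-Lipschitz. The map $y\mapsto t_i$ is 1-Lipschitz with second derivative $O(1/\lambda)$. Thus $\mathcal H_i$ is $(1+o(1))\nu$-smooth, with gradient norm at most $\nu'$.

Bessel's inequality gives $\frac1N\sum_i\|t_i\|\le2\vartheta\|\tilde y\|/\nu'$. In $\nabla_{\tilde y}\mathcal H$, the terms along the $\xi_{i,u}$ have total norm at most $\nu/\sqrt N$. Hence

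$$|\mathcal H|\le2\vartheta\|\tilde y\|,\qquad\|\nabla_z\mathcal H\|\le2\vartheta\|\tilde y\|,\qquad\|\nabla_y\mathcal H\|\le2\vartheta.\tag{9}$$

*Quantizers and seeds.* Given the patterns, a client votes for at most five labels per entry. Together with Lemma 2, this gives

$$\sum_{c\text{ child of }b}\beta_i(c)S_c^2\le5^A\lambda^{-4}a_b^2,\qquad\sum_{b:\,u\in\mathcal W(b)}a_b^2\le\vartheta m_u^2,\qquad\sum_um_u^2\le1.\tag{10}$$

Regard $a,W,x,\lambda y$ as independent variables. The map $(m,x)\mapsto\rho(x/m)$ has first and second derivatives $O(1/m)$ and $O(1/m^2)$, also when $m$ is the norm of a vector variable. By (6), the nonquadratic part of $m_u^2\Phi$ therefore has value, gradient and Hessian bounded by $O(\ln Q)$ times $m_u^2$, $m_u$ and 1, respectively.

For a perturbation marked by dots, let $\Xi_u=\|\dot x_u\|+\|(k_{b,u}\dot a_b)_b\|$. By (7) and (10), the seeds of the children of $b$ have second derivative at most

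$$C\sum_c\dot W_c^2+\nu^{o(1)}\Big(\dot a_b^2+a_b^2\sum_{u\in\mathcal W(b)}\Xi_u^2/m_u^2\Big).$$

By (10), the sum over $b$ is at most $\nu^{o(1)}$ times the squared norm of the perturbation. The gradients of the nonquadratic terms involving $m_u$ tend to zero with $m_u$, so these Lipschitz bounds extend across $m_u=0$. The same first-derivative estimates give

$$\big|\partial_{a_b}(\text{quantizer and seed terms})\big|\le\lambda^{-3+o(1)}|a_b|.\tag{11}$$

*Assembly.* By (8), the tie terms are $O(\lambda)$-smooth in $(z,W)$, with $W$-gradient $O(\lambda)$ in each episode. The credit terms satisfy the same bounds. The maps from $w$ to $W$ and to $a$ have bounded first and second derivatives. They couple only adjacent episodes, except for the running amplitudes, whose total gradient is bounded by (11). Thus $F_i+\mathcal H_i$ is $\lambda^{1+o(1)}$-smooth in $(y,z,w,x)$, and $\lambda^{10}$-smooth in the model vector. Since $\lambda^{11}=o(\nu)$, the smoothness claim follows.

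Besides $\mathcal H_i$, only the last sum in $F_i$ depends on $i$. Its gradient is $O(\lambda^5\sqrt J)=o(\nu)$. Together with (9) and $\|\tilde y\|\le\lambda$, this bounds the dissimilarity.

Finally, $\tilde F(0)=0$. The credit terms contribute at least $-(1+o(1))\lambda J$. By (9) and (10), the remaining terms contribute at least $-o(\nu)$. ∎

## V. Proof of the Lower Bound

### A. A Small Gradient Exposes a Valid Final Node

**Lemma 5.** *Suppose $\|\nabla\tilde F(y,z,X)\|\le1$, and compute masses at $X_+$. The invalid nodes have total mass at most $1/\lambda$. If the valid final nodes have total mass below $h$, then $\|\nabla\tilde F(y,z,X)\|^2\ge1-o(1)$.*

*Proof. Step 1: reduction to $X\ge0$.* At a point with $X\ge0$, the derivative of $F$ in any vanishing coordinate of $X$ is nonpositive. Indeed, every term is even in that coordinate except the seeds and the $\epsilon$-terms of $\Phi$, and these have the stated sign.

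Pairing $\nabla\tilde F$ with $-X_-$ therefore gives $(\lambda^{11}-\lambda^{10})\|X_-\|\le1$. Replacing $X$ by $X_+$ changes the $(y,z)$-gradient by $o(1)$ and leaves $\|\nabla_XF\|\le3$. We work at this new point, where $\|\nabla_{(w,x)}F\|\le3\lambda^{-4}$.

*Step 2: the stationarity equations.* The quantizers contribute $o(1)$ to $\nabla_yF$. By (9), $\lambda\|y\|\le3\vartheta$ and so $\nabla_z\mathcal H=o(1)$. Put $P_u=\lambda\partial_Z\varphi(z_u,Z_u)$. Then (8) gives

$$\|z-Z\|=O(1/\lambda),\qquad\|P\|\le\|\nabla_zF\|+o(1).\tag{12}$$

Also $\|\frac12(\Pi_++\Pi_-)-\Pi(z)\|\le\|t_i\|$. With (V2), the formula for $\nabla_y\mathcal H$ yields

$$\sum_{u\text{ ancestor of a valid node}}\|\lambda y_u-\vartheta\,\Pi(Z)_u\theta_u\|^2\le\|\nabla_yF\|^2+o(1).\tag{13}$$

Now use $W$ as the variable in place of $w$, and let $q_j^2=1+\|w^j\|^2$. For a node $c$ in episode $j$,

$$\frac{\partial F}{\partial W_c}=\big[2h^4\lambda q_j^4-2\beta_c(E_c+h\lambda)+\varepsilon_c\big]W_c-\beta_c\partial_2\psi(S_c,W_c)+\sum_{u:\,Z_u>0}P_u\frac{\partial Z_u}{\partial W_c}.\tag{14}$$

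The term $\varepsilon_cW_c$ collects the dependence through $a$. By (11) and the chain rule, $|\varepsilon_c|\le\lambda^{-2}$. The last sum defines a vector of norm at most $\|P\|\le2$, since $Z$ is 1-Lipschitz in $W$.

Within one episode, all terms but the first have total norm at most $3\lambda$. The bound on $\nabla_{w^j}F$ thus forces $\|w^j\|\le2h^{-4}$. The inverse Jacobian of $\rho$ has norm at most $q_j^3$, so

$$\|\nabla_WF\|\le\lambda^{-3}.\tag{15}$$

On invalid coordinates, (14), (V1) and (10) give $h^4\lambda\|W_{\rm invalid}\|=O(1)$. This proves the first claim.

*Step 3: some episode is running.* Let $b$ be valid and terminal with $a_b>0$, and let its child $c$ lie in episode $j$. Then $q_j^4\le9/h^2$, the node $c$ is strongly valid, and no $Z_u$ depends on $W_c$. By (14) and (7), $-\partial F/\partial W_c\ge\lambda^{-2}a_b/6$. By (15), the amplitudes of valid terminal nodes have norm at most $6/\lambda$. In particular, $\|a\|\le2$.

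Suppose the valid final mass is below $h$. Let $j\ge1$ be the first episode whose valid terminal mass is below $h$. Episode $j-1$ has valid terminal mass at least $h$, so the amplitude bound forces $\chi(h\|w^j\|^2)<1$. Hence $\|W^j\|^2\ge1-h$, and episode $j$ has valid running mass at least $1-3h$.

Let $R$ be the total running mass and $\kappa^2=1/\max\{1,R\}$. From now on, $b$ ranges over valid running nodes with $W_b>0$. Put $\pi_b=\kappa^2W_b^2$. Then

$$1-o(1)\le\sum_b\pi_b\le1,\qquad\pi_b\le2a_b^2,\qquad\Pi(Z)_u\ge\kappa Z_u\ge m_u.$$

Define $e_u=\|\lambda y_u/\Pi(Z)_u-\vartheta\theta_u\|$ and $v_b=\sum_{u\in\mathcal W(b)}k_{b,u}^2e_u^2$. By (13),

$$\sum_b\pi_bv_b\le\|\nabla_yF\|^2+o(1).\tag{16}$$

*Step 4: accurate nodes have seeded children.* Where $m_u>0$, the gradient $\nabla_{x_u}F$ is $\lambda^{-3}m_u$ times the gradient in Lemma 3. The vector $p\ge0$ comes from the seeds, and (7) and (10) give $\|p\|\le\lambda^{-1+o(1)}\le\epsilon$. The quantizers that violate the gradient hypothesis of Lemma 3 therefore have $\sum m_u^2\le9\lambda^{-2}\epsilon^{-5}$. By (10), the nodes with such a quantizer in their window have total $\pi$-weight $o(1)$.

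Call any other $b$ *mobile* if $v_b\le1-3h$. For mobile $b$ and $u\in\mathcal W(b)$, Lemma 2 gives $e_u\le\sqrt\vartheta$. Consequently $\|\lambda y_u\|\ge m_u$, and

$$\vartheta\big\|y_u/\|y_u\|-\theta_u\big\|\le(1+1/\vartheta)e_u.$$

Take any pattern $s_u$ supplied by Lemma 3, and obtain $\ell_u$ by rounding $\langle\omega(s_u),\theta_u\rangle$ down to $H\mathbb Z$. Lift $\omega(s_u)$ to the unit sphere of $\mathbb R^{D+1}$. The triangle inequality there gives

$$\vartheta\sqrt{2(1-\ell_u)}\le(1+1/\vartheta)e_u+O(1/\vartheta).$$

These choices form a set $\mathcal C_b$ of children of cost at most $v_b+h$, all strongly valid by (V3). We keep those with $\bar o_c>0$. Lemma 3 gives $4^{-A}\le\Omega_b\le1$, where $\Omega_b=\sum_{c\in\mathcal C_b}\bar o_c^2$. Put $r_b=\sqrt{1-v_b-2h}\ge\sqrt h$. By (V1),

$$\beta_c(E_c+h\lambda)-\beta_b(E_b+h\lambda)\ge hr_b\qquad(c\in\mathcal C_b).\tag{17}$$

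*Step 5: moving mass forward.* For mobile $b$ and $c\in\mathcal C_b$, define

$$I_c=\frac{\pi_br_b^2\,\bar o_c^2/\Omega_b}{2hr_bW_c+\beta_c\partial_2\psi(S_c,W_c)},\qquad O_b=\sum_{c\in\mathcal C_b}2W_cI_c\le\frac{\pi_br_b}h.$$

Consider the direction $\dot W=I-O/(2W)$, where unspecified entries of $I$ and $O/(2W)$ are zero. It transfers mass from $b$ to its children at rate $O_b$, and so preserves each episode's mass to first order. By (7), the denominator of $I_c$ is at least $h^{3/2}S_c/3$. Hence $\|I\|\le\lambda^{2+o(1)}$ and $\|O/(2W)\|\le1/h$.

Let $G=\sum_{b\text{ mobile}}\pi_br_b^2$, and pair (14) with $\dot W$.

- The left side is $o(1)$, by (15).
- The $q_j$ terms vanish, and the $\varepsilon_c$ terms are at most $\lambda^{-2}/h$.
- The seeds paired with $O/(2W)$ give $o(1)$, by (10) and $\|a\|\le2$.
- The credit terms, together with the seeds paired with $I$, give at most $-G$, by (17) and the definition of $I$.

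Therefore $G\le\|P\|\,\|\dot Z\|+o(1)$, where $\dot Z$ is restricted to $Z_u>0$. Writing $\tau=|b|-|u|$, we have

$$\dot Z_u=\frac{k_0^2W_uI_u}{Z_u}+\sum_{b:\,k_{b,u}>0}\frac{O_b(k_{\tau+1}^2-k_\tau^2)}{2Z_u}.$$

The first terms have total norm at most $k_0\|I\|=o(1)$. By Cauchy–Schwarz and (5), the second terms have total squared norm at most

$$\sum_b\frac{O_b^2}{W_b^2}\sum_{\tau=0}^A\frac{(k_{\tau+1}^2-k_\tau^2)^2}{4k_\tau^2}\le(1+o(1))G.$$

Thus $G\le\|P\|\sqrt G+o(1)$, and (12) gives $G\le\|\nabla_zF\|^2+o(1)$. Adding (16),

$$\|\nabla_yF\|^2+\|\nabla_zF\|^2\ge\sum_b\pi_bv_b+\sum_{b\text{ mobile}}\pi_b(1-v_b-2h)-o(1)\ge1-o(1).\qquad∎$$

### B. A Valid Final Node Requires Many Clients

**Lemma 6.** *Fix $\delta\in(0,1)$. A protocol that contacts $n\le(1-\delta)\frac{3\sqrt3}2\Gamma\nu^3$ clients names a valid final node with probability $o(1)$.*

*Proof.* The clients are exchangeable given the vectors $\theta_u$, which alone determine validity. We may therefore assume that clients $1,\dots,n$ are contacted. Let $\mathcal A_u$ be the set of these clients that are active at $u$. The sets shrink along every path. Reveal $g_{i,u}$ for all $u$ and all $i\in\mathcal A_u$, which determines the contacted losses.

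The vector

$$d_u=\theta_u/\vartheta-\nu^{-1}\sum_{i\in\mathcal A_u}\xi_{i,u}$$

is orthogonal to every revealed $g_{i,u}$, and $\|d_u\|^2=O(\nu)$. The set $\mathcal A_u$ depends only on data at strict ancestors of $u$. The observations depend on the system at $u$ only through the vectors revealed there. By rotation invariance, $d_u$ is conditionally uniform on a sphere in a subspace of dimension at least $N$. Chebyshev's inequality then shows that, with probability $1-o(1)$, every entry on the named path satisfies $|\langle\omega(s_u),d_u\rangle|\le1/\nu$. We show that, on this event, the named node is not both valid and final.

Suppose it is. Take an entry $(s_u,\ell_u)$ of a node $c$ on the path, and write $\omega=\omega(s_u)$. For $i\in\mathcal A_c$, activity and validity give $|\langle\omega,\xi_{i,u}\rangle|\le6H\vartheta/\nu$. Remove these clients from the sum defining $d_u$, and call the result $d'$. Then $|\langle\omega,d'\rangle|=O(\vartheta/\nu)$, so

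$$\langle\vartheta(\theta_u-\omega),d'\rangle=1-o(1).$$

Validity also gives $2(1-\ell_u)\ge\|\theta_u-\omega\|^2-6H$. Since $H\vartheta^2\|d'\|^2=o(1)$, Cauchy–Schwarz yields

$$\frac1{2\vartheta^2(1-\ell_u)}\le(1+o(1))\|d'\|^2=(1+o(1))\Big(\frac1{\vartheta^2}+\frac{|\mathcal A_u\setminus\mathcal A_c|}{\nu^2}\Big).\tag{18}$$

Call a step *full* if the window of its parent contains every age $\tau\in[\tau_0,A]$. Let $\Sigma$ be the first sum in (5). For a full step with cost $v$ and labels $\ell_\tau$, Cauchy–Schwarz gives

$$\frac1v\le\frac1{\Sigma^2}\sum_{\tau=\tau_0}^A\frac{k_\tau^2}{(\tau+1)^2}\cdot\frac1{2\vartheta^2(1-\ell_\tau)}.$$

A client becomes inactive at most once along the path. For fixed $\tau$, it is therefore counted in (18) in at most $\tau+1$ steps. The path has $o(\nu\vartheta^2)$ steps, so

$$\sum_{\text{full steps}}\frac hv\le(1+o(1))\frac n{\nu^2}+o(\nu).$$

Each episode earns credit at least $\lambda$. At most $2A+1$ of its steps are not full, and these earn $o(\lambda)$. Since $v\sqrt{1-v}\le2/(3\sqrt3)$ on $[0,1]$,

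$$(1-o(1))\Gamma\nu\le\sum_{\text{full steps}}h\sqrt{1-v}\le\frac2{3\sqrt3}\sum_{\text{full steps}}\frac hv\le(1-\delta+o(1))\Gamma\nu.$$

This is a contradiction for large $\nu$. ∎

### C. Proof of Theorem 2

Fix $\delta\in(0,1)$. Set $\Gamma=L\Delta/\varsigma^2$, and define $\nu$ by $MT=(1-\delta)\frac{3\sqrt3}2\Gamma\nu^3$.

Given a protocol's output on the losses $\tilde F_i$, draw a final node with probability proportional to its mass. If $\|\nabla\tilde F\|^2\le1-\delta$ at the output and $\nu$ is large, Lemma 5 shows that this node is valid with probability at least $\frac12$. Lemma 6 therefore implies $\mathbb E\|\nabla\tilde F\|^2\ge1-\delta-o(1)$.

Now let

$$f_i(x)=\frac{(1-\delta)\varsigma^2}{L\nu}\,\tilde F_i\Big(\frac{L(x-x^0)}\varsigma\Big).$$

By Lemma 4, for large $\nu$ every realization satisfies Assumptions 1–3, with $\sigma=0$, and has gap at most $\Delta$. For every protocol, some realization satisfies

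$$\mathbb E\|\nabla f(\hat x)\|^2\ge\big((1-\delta)^3-o(1)\big)\frac{\varsigma^2}{\nu^2}=\big((1-\delta)^{11/3}-o(1)\big)\cdot3\Big(\frac{L\Delta\varsigma}{2MT}\Big)^{2/3}.$$

Letting $\delta\to0$ proves the lower bound. Theorem 1, with a uniformly random iterate as output, then gives (3). ∎

## VI. Related Work

**Momentum-based algorithms.** SPIDER [3], STORM [4] and hybrid variance reduction [5] attain the order $\varepsilon^{-3}$. MimeMVR [6] and CE-LSGD [7] bring this order to FL and also exploit Hessian similarity. The update in Algorithm 1 belongs to this family; our contribution there is the analysis with the optimal constant. Under the PL condition, the order $1/T$ is known [9]. ROOT-SGD [8] has a sharp leading term for strongly convex objectives, and Theorem 3 gives one without convexity. Methods that visit every client have faster rates that depend on $N$ [11].

**Lower bounds.** The closest results are those of Arjevani *et al.* [2] and Patel *et al.* [7], which are tight up to constants in oracle models. Peng *et al.* [10] settle the order for individually smooth finite sums. Access to entire sample losses is the global oracle of Foster *et al.* [12], who treat convex problems. Our chain of stages and the soft projection $\rho$ follow Carmon *et al.* [13] and [2].

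**Fingerprinting.** Tracing samples through their correlation with an accurate estimate comes from fingerprinting [16]. Withholding later information from traced samples comes from lower bounds for adaptive data analysis [14], [15], which Livni [17] connects to optimization. Lemma 6 is a version of these ideas that loses no constant. The kernel $te^{-t}$ is the extremal function of the classical Coulomb inequality $\int k^2/t\le\|k\|_2\|k'\|_2$.

## VII. Conclusion

Under the assumptions of FedMoS, the best possible guarantee is $(3+o(1))(L\Delta\varsigma/2MT)^{2/3}$ for the squared gradient norm, and $(1+o(1))\varsigma^2/(2\zeta MT)$ for the excess loss under the PL condition. A single server momentum attains both, with different parameters. The smallest population and dimension at which the first constant is forced remain open.
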